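# Game-based coalescence under random pairing: an exact exponent for equally spaced agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coalescence model of Ma, Du and Zheng, two groups at distance $\xi$ each cooperate with an equilibrium probability $q(\xi)$. The known estimate of the expected coalescence time uses $q$ only on the range of the initial distances, although merging at midpoints creates smaller distances. We determine their effect for $n$ agents that start at $1,\dots,n$ on the line and are paired uniformly at random. Suppose that $q$ is constant for $\xi\ge1$ and of order $\xi^\alpha$, $\alpha\ge1$, for $\xi<1$. We find an explicit exponent $\theta$ such that the expected time exceeds the known linear formula by $n^{\theta+o(1)}$ if $\theta>0$, and differs from it by at most $n^{o(1)}$ otherwise. The exponent grows exponentially with $\alpha$, so there is a sharp transition from linear to superlinear time. It has two regimes, separated by the height constant of random binary search trees.

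**Index Terms:** coalescence, bimatrix game, expected coalescence time, lower bound, Yule tree.

## I. Introduction

The time that a population needs to merge into one group has been studied for random walks and voter models [1], [2], for robot teams [3] and for distributed merging protocols [4]. In these works the agents follow a prescribed rule.

Ma, Du and Zheng [5] instead let two groups play a bimatrix game, after which they merge at their midpoint, merge at one of their two states, or stay apart. For proportional power payoffs, the merging probability is a constant $\hat p$ and the coalescence time $K^*$ has mean $(n-1)/\hat p$. For general payoffs, Lemma 2 and Theorem 2 of [5] estimate $\mathbb E(K^*)$ through the extreme merging probabilities between the smallest and the largest initial distance. If the payoffs are proportional powers on that range, the estimate again gives $(n-1)/\hat p$.

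The proof of that lemma assumes that distances stay in their initial range, and they need not. From the states $1,2,3,4$, merging $1$ and $4$ at their midpoint creates the distance $1/2$. Coalescence with probability one is unaffected. One may also hope that the linear formula survives asymptotically when the payoffs are fixed, the agents are evenly spread, and no adversary chooses the pairs.

We determine how far this hope holds. Let the initial states be $1,\dots,n$ and let pairs be drawn uniformly. Let the cooperation probability be $\hat q$ at distances $\xi\ge1$ and of order $\xi^\alpha$, $\alpha\ge1$, at smaller distances. Put $\hat p=1-(1-\hat q)^2$ and $a=\hat q/(2-\hat q)$. Let $z_*=2.155\ldots$ be the root larger than $1$ of $2z\ln z=2z-1$, and define

$$
\theta=\theta(\alpha)=a\Big(\varphi(2^{\alpha-1})+\frac14\Big)-1,\qquad
\varphi(z)=\begin{cases}2z_*\ln z,&1\le z\le z_*,\\ 2z-1,&z\ge z_*.\end{cases}\tag{1}
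$$

In this setting we prove the following.

- If $\theta>0$, then $\mathbb E(K^*)\ge (n-1)/\hat p+n^{\theta-o(1)}$. Changing the payoffs only below the initial separation can therefore produce growth of any polynomial degree.
- The exponent is exact. The linear formula is asymptotically correct for $\theta<1$ and false for $\theta>1$.
- For every $\alpha\ge1$, $K^*/n\to1/\hat p$ in probability. Superlinear growth of the mean thus comes from rare runs.

We know of no earlier superlinear lower bound for this model under random pairing.

The proof draws on two other subjects. The number $2z_*=4.311\ldots$ is Devroye's height constant [6], and we use the Yule martingales of Chauvin, Klein, Marckert and Rouault [7]. Our Lemma 1 is a variant of known estimates for branching random walks, see [8]. Small-ball upper bounds for permutation sums appear in [9], [10]. Passing from the scale $\sqrt n$ to finer scales follows the pattern of Söze [9], and Schein [11] also obtains microscopic probabilities by counting local modifications. Here the coefficients of the permutation sum are generated by the game and depend on the permutation, and most of the work goes into controlling this dependence.

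Section II collects the tools. Section III contains the results and their proofs, Section IV evaluates two examples, and Section V concludes.

We write $\mathcal I_n=\{1,\dots,n\}$ and $\rho=\sqrt n\ln n$, and always take $n$ large. Positive constants $c,C$ may depend on the payoffs and on fixed parameters, but not on $n$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

## II. Preliminaries

### A. Yule trees

Give the vertices of the infinite binary tree independent exponential lifetimes of mean one. The root is born at time $0$, and each vertex is replaced by its two children when it dies. Let $H_t$ be the largest depth of a vertex alive at time $t$, and let $S_t=\sum4^{-\text{depth}}$, summed over the living vertices. A split lowers $S_t$ and cannot lower $H_t$.

The process $e^{(1-2z)t}\sum z^{\text{depth}}$ is a martingale of mean one. For $z>0$ and $1<r<2$, it is bounded in $L^r$ when $1+r(2z-1)>2z^r$ [7, Theorem 3.1].

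**Lemma 1.**

1. For all $t\ge0$ and integers $j\ge0$, $\mathbb P(S_t<\frac12 4^{-j}e^{-t/2})\le e^{-c2^j}$.
2. For fixed $y\ge z_*$, as $t\to\infty$,
$$\mathbb P(H_t\ge2yt,\ S_t\le2e^{-t/2})\ge e^{(2y-1-2y\ln y-o(1))t}.$$

*Proof.* 1) The condition above holds for $z=1/4$ and $r=5/4$. Hölder's inequality then gives $\mathbb P(S_t\ge\frac12e^{-t/2})\ge c$. Setting the lifetimes of the first $j$ generations to zero can only lower $S_t$, and turns it into $4^{-j}$ times a sum of $2^j$ independent copies of $S_t$. The claim follows.

2) Let $d=\lceil2yt\rceil$ and $u=t/d\le1/(2z_*)$, so that $ue^{1-u}\le1/2$. Call a path of $d$ vertices from the root *fast* if, for every $i$, its last $i$ lifetimes sum to at most $iu$. Let $Z$ count the fast paths.

If $d$ lifetimes sum to at most $t$, one of their cyclic shifts is fast. Hence $\mathbb EZ\ge2^{d-1}e^{-t}t^d/(d\cdot d!)$. There are $2^{i-1}$ paths that differ from a given path in exactly its last $i$ vertices. Conditionally on the given path being fast, each is fast with probability at most $(ue^{1-u})^i\le2^{-i}$, by Chernoff's bound. Thus $\mathbb EZ^2\le d\,\mathbb EZ$, and

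$$\mathbb P(H_t\ge d)\ge\mathbb P(Z>0)\ge \mathbb EZ/d\ge e^{(2y-1-2y\ln y-o(1))t}.$$

Markov's inequality gives $\mathbb P(S_t\le2e^{-t/2})\ge1/2$. Both events are decreasing in the lifetimes, so Harris' inequality completes the proof. ■

### B. Weighted sums of a random permutation

Let $\pi$ be a uniform permutation of $\mathcal I_n$, and let $A\subset\mathcal I_n$ with $|A|\le n/2$. If $i\notin A$, $w>0$, and $I$ is an interval determined by $\pi|_A$, then counting the available values gives

$$\mathbb P\big(w\pi(i)\in I\ \big|\ \pi|_A\big)\le \frac2n\Big(\frac{|I|}{w}+1\Big).\tag{2}$$

**Lemma 2.** Let $X=\sum w_i\pi(i)$, where $\sum|w_i|\le2$ and $\sigma^2=\sum w_i^2>0$.

1. If $\sum w_i=0$ and $n\sigma\ge\rho$, then $\mathbb P(|X|\le3\rho)\ge\rho/(2n\sigma)$.
2. Suppose that $w_i=0$ on $A$, and that an event $E$ and a random variable $Y$ are determined by $\pi|_A$. For $x\ge\rho$,
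$$\mathbb P(E,\ |X-Y|\le x)\le \frac{Cx}{n\sigma}\,\mathbb P(E)+\delta_n,$$
where $\delta_n=4ne^{-(\ln n)^2/9}$ is negligible.

*Proof.* Sample $\pi|_A$ and, independently, independent uniform variables $U_i\in[0,1]$ for $i\notin A$. Assign the unused values to the indices outside $A$ in the order of the $U_i$. This produces a uniform permutation.

Let $F$ be the empirical distribution function of the unused values divided by $n$, and $G$ that of the $U_i$. Then $F(\pi(i)/n)=G(U_i)$. By Hoeffding's inequality, with and without replacement [12], both functions are within $\rho/(3n)$ of the identity at all multiples of $1/n$, except with probability $\delta_n$. In that case $|\pi(i)-nU_i|\le\rho$ for all $i\notin A$. So $|X-X'|\le2\rho$, where $X'=n\sum w_iU_i$.

The variable $X'$ is independent of $\pi|_A$. Its density is at most $\sqrt2/(n\sigma)$, because hyperplane sections of the unit cube have volume at most $\sqrt2$ [13]. This proves 2).

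For 1), take $A=\emptyset$. Now $X'$ is symmetric and unimodal with variance $n^2\sigma^2/12$. Therefore $\mathbb P(|X'|\le\rho)\ge\frac{\rho}{n\sigma}\mathbb P(|X'|\le n\sigma)\ge\frac{11\rho}{12n\sigma}$, and $\delta_n$ is of smaller order. ■

## III. Coalescence of multiple agents

We use the model of [5], with the following initial states and pairing rule.

**Assumption 1.** Each agent starts as its own group, and the initial states are $1,\dots,n\in\mathbb R$.

**Assumption 2.** At each time, the two players are drawn afresh, uniformly among all pairs of current groups.

**Definition 1.** The system is at *level* $k$ when it has $k$ groups. The *coalescence time* $K^*$ is the number of games played until level $1$ is reached.

### A. The interaction among groups

The cost $f$ and the profit $g$ are continuous and strictly increasing, with $f(0)=g(0)=0$ and $f<g$ on $(0,\infty)$. As in [5], two groups at distance $\xi>0$ play the symmetric mixed equilibrium. Each cooperates independently with probability

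$$q(\xi)=\frac{g(\xi)-f(\xi)}{g(\xi)-f(\xi)+f(\xi/2)}.$$

If both cooperate, they merge at their midpoint. If exactly one cooperates, it moves to the other's state and they merge there. Otherwise nothing changes. The merging probability is $p(\xi)=1-(1-q(\xi))^2$. Players merge exactly when their states agree after the game, so $p(0)=1$.

**Assumption 3.** There are $\hat q\in(0,1)$ and $\alpha\ge1$ such that $q(\xi)=\hat q$ for $\xi\ge1$, and $c\xi^\alpha\le q(\xi)\le C\xi^\alpha$ for $0<\xi<1$.

At distances $\xi\ge1$ we have $p(\xi)=\hat p$, and a merger takes place at the midpoint with conditional probability $\hat q^2/\hat p=a$.

Call a pair of groups, or its merger, *near* if the distance is less than $1$. At level $k$, let $b_k$ be the fraction of near pairs and $\bar p_k$ the average of $p(\xi)$ over all pairs. Given the successive configurations, the times spent at the levels are independent and geometric. Hence

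$$\mathbb E(K^*)=\sum_{k=2}^n\mathbb E(1/\bar p_k).\tag{3}$$

*Reference law.* Relabel the agents so that agent $i$ starts at $\pi(i)$, where $\pi$ is a uniform permutation. The *history* $\mathcal H$ records the pair and the type of each merger down to level $2$. There are three types: the midpoint and the two endpoints.

Under the reference law $Q$, the history is independent of $\pi$. Each merging pair is uniform, and the types are independent with probabilities $a,\frac{1-a}2,\frac{1-a}2$. Under the true law $\mathbb P$, we give a merger at distance zero a random type with these same probabilities, which does not affect the states.

The likelihood ratio $d\mathbb P/dQ$ is $L=\prod_{k=3}^n\ell_k$, where

$$\ell_k=\frac{\hat p}{\bar p_k}\,\chi_k.\tag{4}$$

If the merger from level $k$ has distance $\xi>0$, then $\chi_k$ is $q(\xi)^2/\hat q^2$ or $q(\xi)(1-q(\xi))/(\hat q(1-\hat q))$, according to its type. If $\xi=0$, then $\chi_k=1/\hat p$. Thus $\chi_k\le C$ always, $\chi_k=1$ for $\xi\ge1$, and $\chi_k\ge c\xi^{2\alpha}$ for $0<\xi<1$.

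*Weights.* The state of a group is a convex combination $\sum w_i\pi(i)$ whose weights depend only on $\mathcal H$. A midpoint merger halves all weights. An endpoint merger sets the weights of the moving group to zero.

The agents of positive weight form the *support* of the group. They are the leaves of a binary *weight tree*, and a leaf of depth $d$ has weight $2^{-d}$. A support of size $\nu$ contains a weight of at least $1/\nu$. Two groups whose depths are at most $h$ are at distance $0$ or at least $2^{-h}$.

Let $N_k$ be the total support size at level $k$, and let $\bar H$ be the largest depth at any level $k\ge2$. For the last two groups we write:

- $\mathcal S_1,\mathcal S_2$ for their supports, and $\mathcal S=\mathcal S_1\cup\mathcal S_2$;
- $\sigma_1^2,\sigma_2^2$ for their sums of squared weights, and $\sigma^2=\sigma_1^2+\sigma_2^2$;
- $H$ for their largest depth, and $D$ for the difference of their states.

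Fix $0<\varepsilon\le(1-a)/10$ and put $M=n^{a+\varepsilon}$. A history is *regular* if every support at every level $k\ge2$ has size at most $M$, and $\sigma_1^2,\sigma_2^2\ge n^{-a/2-\varepsilon}$.

**Lemma 3.** Let a uniformly chosen group at level $k\ge2$ have support size $\nu$ and leaf depths $d_i$. For $z\ge1$ and integers $r\ge1$,

$$\mathbb E_Q\sum z^{d_i}\le\Big(\frac{2n}k\Big)^{a(2z-1)},\quad \mathbb E_Q\nu^r\le r!\Big(\frac{2n}k\Big)^{ar},\quad \mathbb E_QN_k^r\le(k+r)^r\Big(\frac{2n}k\Big)^{ar}.\tag{5}$$

Moreover, $\mathbb E_Qz^H\le2n^{a\varphi(z)}$ and $\mathbb E_Qz^{\bar H}\le n^{2z+1}$. Irregular histories have negligible $Q$-probability.

*Proof.* Under $Q$, the pairs form the jump chain of Kingman's coalescent. Its unlabelled shape, read backwards, is a Yule process [14]: from level $j$ to level $j+1$, an independently and uniformly chosen group splits.

Grow the weight trees of the level-$k$ groups in this order. At step $j$, each current leaf splits with probability $a/j$, and these events are disjoint. The step multiplies the mean of $\sum z^{d_i}$ by $1+a(2z-1)/j$. It multiplies the mean of $\nu(\nu+1)\cdots(\nu+r-1)$ by $1+ar/j$, and likewise for $N_k$. Since $\sum_{j=k}^{n-1}1/j\le\ln(2n/k)$, this gives (5).

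The bound for $H$ follows from (5) when $z\ge z_*$, and from Jensen's inequality and the case $z=z_*$ otherwise. There are at most $n^2$ groups over all levels. Summing over them gives the bound for $\bar H$, and shows that some support exceeds $M$ with probability at most $r!\,n^{2-\varepsilon r}$ for every $r$.

Finally, start the backward process at level $2$ and let each group split at rate one. The time $\tau_j$ at which there are $j$ groups is independent of the sequence of splits. At time $t$, the two weight trees are independent Yule trees of age $at$, and each starting group has a geometric number of descendants with mean $e^t$. In particular, $\mathbb P(\tau_n\le\ln n)\ge1/e$. By monotonicity,

$$Q(\sigma_i^2<n^{-a/2-\varepsilon})\le e\,\mathbb P(S_{a\ln n}<n^{-a/2-\varepsilon}),$$

which is negligible by Lemma 1. ■

By Cauchy–Schwarz, any fixed power of $2^{\bar H}$ therefore has negligible $Q$-expectation on an event of negligible $Q$-probability.

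### B. Coalescence of multiple agents: near pairs

We first show that near pairs are rare enough for $Q$ to be useful. Put $\Lambda=\sum_{k=2}^nb_k$ and $J=\sqrt{\ln n}$. Let $\kappa$ be the largest $k\ge3$ with $b_k>1/2$, or $\kappa=2$ if there is none.

**Lemma 4.** For every fixed $\lambda>0$, $\mathbb E_Qe^{\lambda\Lambda}=n^{o(1)}$, and $\mathbb E_Q[e^{\lambda\kappa};\kappa>J]$ is negligible.

*Proof.* At level $k$, let $X_k$ be the largest number of groups in an interval $[l-1,l+2]$ with $l\in\mathcal I_n$. Let $Y_k$ be the largest number of disjoint near pairs. Each group belongs to fewer than $X_k$ near pairs, and every near pair meets a maximum family of disjoint ones. So

$$b_k\le\min\{1,\ X_k/k,\ 8X_kY_k/k^2\}.$$

Among $2j$ groups, or $2j$ disjoint pairs, some $j$ have total support size at most $n/2$. Reveal $\pi$ on these supports, leaving a heaviest leaf of each group, or of one group in each pair, to the end. By (2), a group of support size $\nu$ then falls in a specified interval of length at most $3$ with conditional probability at most $8\nu/n$. Union bounds and $j!\ge(j/e)^j$ give

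$$Q(X_k\ge2j\mid\mathcal H)\le n\Big(\frac{22N_k}{nj}\Big)^j,\qquad Q(Y_k\ge2j\mid\mathcal H)\le\Big(\frac{22kN_k}{nj}\Big)^j.\tag{6}$$

Let $x\ge\ln n$ and $u=5x/\ln x$. Outside an event of probability $Cn^2e^{-x}$, the following hold.

- For all $k$, $X_k\le u$. This uses (6) with $j=\lceil2x/\ln x\rceil$ and $N_k\le n$.
- For all $k\ge x$, $N_k/n\le C(k/n)^{1-a}$. This uses (5) with $r=k$.
- For all $k\ge x$, $Y_k\le C(k(k/n)^{1-a}+x)$. This uses (6) with $j=\lceil22ekN_k/n+x\rceil$.

Together they imply

$$\Lambda\le\sum_{k<x}\min\Big\{1,\frac uk\Big\}+Cu\sum_{x\le k\le n}\Big(\frac{(k/n)^{1-a}}k+\frac x{k^2}\Big)\le Cx\,\frac{\ln\ln x}{\ln x}.$$

For each fixed $\delta>0$ we thus have $Q(\Lambda>\delta x)\le Cn^2e^{-x}$ for all $x\ge\ln n$. Integrating from $x=3\ln n$ gives $\mathbb E_Qe^{\lambda\Lambda}\le Cn^{3\lambda\delta}$ whenever $\lambda\delta\le1/2$. This proves the first claim.

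If $\kappa=k>J$, then $X_k>k/2$, and we apply (6) with $j=\lfloor k/4\rfloor$. The sum of $e^{\lambda k}n(22/j)^j$ over $k\ge\ln n$ is negligible. For $J<k<\ln n$ we have $e^{\lambda k}\le n^\lambda$, so irregular histories contribute negligibly. On regular histories $N_k\le kM$, and (6) gives $n^{1-cJ}$, which is also negligible. ■

To study $D$, we select a few leaves on a regular history. Let $w>w'$ be consecutive distinct weights in $\mathcal S$. A leaf of weight $w'$ has an ancestor whose descendant leaves have total weight $w$, and each of them has weight at most $w'$. Hence $w/w'\le M$.

Let $v_1$ be the largest weight in $\mathcal S$. Let $v_{i+1}$ be the smallest weight that is at least $v_i/M$, and stop at $v_m=2^{-H}$. Choose a leaf $s_i$ of weight $v_i$. Since $v_{i+2}<v_i/M$ and $v_1\ge\sigma_1^2$,

$$2\le v_i/v_{i+1}\le M,\qquad m\le2+2H/\log_2M,\qquad v_1\ge n^{-1/2+4\varepsilon}.\tag{7}$$

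**Lemma 5.** For every fixed $\beta\ge1$, $\mathbb E_Q[|D|^{-\beta};0<|D|<1]\le n^{\theta(\beta)+o(1)}$.

*Proof.* Fix a regular history and $r\in[2^{-H},1]$. Let $l$ be the first index with $v_l\le r$. Condition on $\pi$ on $\mathcal S\setminus\{s_1,\dots,s_l\}$, and reveal $\pi(s_1),\dots,\pi(s_l)$ in order.

For $i<l$, the later terms contribute at most $2nv_{i+1}$ to $D$ in absolute value, and $r\le nv_{i+1}$. So $|D|\le r$ confines $v_i\pi(s_i)$ to an interval of length $6nv_{i+1}$. By (2), this has probability at most $14v_{i+1}/v_i$. The last value succeeds with probability at most $6r/(nv_l)$. The product is at most $14^mr/(nv_1)$.

Changing these $l$ values moves $D$ by at most $2nv_1$. The conditional probability is therefore zero unless the conditioned values force $|D|\le3nv_1$. Since $nv_1\ge\rho$, Lemma 2 yields

$$Q(|D|\le r\mid\mathcal H)\le\frac{14^mr}{nv_1}\,Q(|D|\le3nv_1\mid\mathcal H)\le\frac{C\,14^mr}{n\sigma}.$$

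Sum over dyadic $r$, using $D\in2^{-H}\mathbb Z$ and (7). The conditional expectation is at most

$$C\,14^mH\,2^{(\beta-1)H}/(n\sigma)\le C\,2^{(\beta-1+\varepsilon)H}\,n^{a/4+\varepsilon/2-1}.$$

Irregular histories contribute negligibly, because the integrand is at most $2^{\beta H}$. Apply Lemma 3 and let $\varepsilon\to0$. ■

The lower bound must hold under the true law. Near mergers can be very unlikely under that law, so we bring the last two groups close while controlling all earlier mergers.

**Lemma 6.** Under the true law, $\mathbb E(1/p(|D|))\ge n^{\theta-o(1)}$.

*Proof.* Put $z=2^{\alpha-1}$, $y=\max\{z,z_*\}$, $t=a(1-2\varepsilon)\ln n$ and $k_1=\lceil n^{1-\varepsilon}\rceil$. Mergers from levels above $k_1$ are *early*, and the other mergers in $\mathcal H$ are *late*. For a merger $e$, let $\nu_e$ be the total support size of its two groups, $h_e$ their largest depth, $u_e$ their largest weight, and $D_e$ the difference of their states.

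*Step 1: choosing the history.* Use the continuous-time process from Lemma 3. The probability that $\tau_{k_1}\le(1-2\varepsilon)\ln n$ is negligible. Apply Lemma 1 to the first weight tree and Markov's inequality to the second. By monotonicity, there is an event determined by the first $k_1-2$ backward splits, of probability at least $e^{(2y-1-2y\ln y-o(1))t}$, on which

$$H\ge2yt,\qquad\sigma^2\le4n^{-a/2+\varepsilon}.\tag{8}$$

For the merger from level $k$, (5) gives $\mathbb E_Q\nu_e^2\le C(n/k)^{2a}$ and $\mathbb E_Q2^{h_e}\le2(2n/k)^{3a}$. The latter implies $\mathbb E_Q(1+h_e)^2\le C\ln^2(2n/k)$. As $a<1$, we have $\sum_k(n/k)^a\ln(2n/k)\le Cn$. By the Cauchy–Schwarz and Markov inequalities, with probability at least $1/2$,

$$\sum_{e\text{ early}}\nu_e(1+h_e)\le Cn,\qquad N_{k_1}\le Cn^{1-\varepsilon(1-a)}.\tag{9}$$

This event depends only on the remaining backward splits, so it is independent of the first event.

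Call a regular history *favourable* if it satisfies (8), (9) and $\bar H\le C\ln n$. By Lemma 3, with the last constant large enough,

$$Q(\mathcal H\text{ is favourable})\ge e^{(2y-1-2y\ln y-o(1))t}.\tag{10}$$

Fix a favourable history for Steps 2–4. By (7), $m\le C$.

*Step 2: a coarse encounter.* Every support is either contained in $\mathcal S$ or disjoint from it. A merger is *inner* if both of its supports lie in $\mathcal S$, and *outer* otherwise. The inner mergers are the internal vertices of the last two weight trees.

Put $R=n^{1-2\varepsilon}$ and $T=\lceil\ln n\rceil$. Let $G$ be the set of injections $\pi|_{\mathcal S}$ with the following properties.

- (a) $|D|\le3\rho$.
- (b) Every inner merger has $|D_e|\ge1$. Those whose supports contain some $s_i$, at most $mH$ in number, have $|D_e|\ge1+mRu_e$.
- (c) $R<\pi(s_i)\le n-R$ for every $i$.
- (d) Any $T$ consecutive integers include at most $T/2$ elements of $\pi(\mathcal S)$.

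By Lemma 2, (a) has probability at least $\rho/(2n\sigma)$. Property (d) fails with probability at most $n2^T(2M/n)^{T/2}$, which is negligible.

An agent lies in the smaller support of at most $\log_2n$ midpoint mergers, since the support containing it at least doubles each time. Hence $\sum_{e\text{ inner}}1/u_e\le2M\log_2n$. By (2), the probabilities of all the individual violations of (b) and (c) sum to at most

$$C(M+R)\ln n/n\le Cn^{-2\varepsilon}\ln n.$$

Each violation is determined by $\pi|_{\mathcal S_1}$ or by $\pi|_{\mathcal S_2}$. Apply Lemma 2 with that support as $A$, and with the state of the other group as $X$. Since $\sigma/\sigma_i\le2n^\varepsilon$, the probability that (a) holds while (b) or (c) fails is at most $Cn^{-\varepsilon}\ln n\cdot\rho/(n\sigma)$. Therefore $Q(G\mid\mathcal H)\ge\rho/(4n\sigma)$.

*Step 3: a fine encounter.* Starting from an injection in $G$, change the values at $s_1,\dots,s_m$ in order. Write $D^{(i)}$ for the value of $D$ after $i$ changes.

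At step $i$, exactly $T$ consecutive integer values at $s_i$ give $D^{(i)}\in(0,Tv_i]$. They lie within $3\rho/v_1+T$ of the old value if $i=1$, and within $T(M+1)$ if $i>1$. Both bounds are at most $R$, by (7) and the choice of $\varepsilon$. So these values lie in $\mathcal I_n$ by (c). By (d), at most $T/2+m<T$ of them are in use on $\mathcal S$. Choose the smallest free one.

Each $D_e$ that is affected changes by at most $mRu_e$. By (b), the resulting injection belongs to

$$G'=\{0<D\le T2^{-H},\ \text{and no inner merger is near}\}.$$

The original injection can be recovered from the new one and the numbers $D^{(0)},\dots,D^{(m)}$. There are at most $7\rho2^H$ choices for $D^{(0)}$. There are $T$ choices for each later term, because $D^{(i)}-D^{(i-1)}\in v_i\mathbb Z$. All injections are equally likely, so

$$Q(G'\mid\mathcal H)\ge\frac{2^{-H}}{28\,T^mn\sigma}.\tag{11}$$

*Step 4: the outer mergers.* Condition also on an injection in $G'$. For an outer merger $e$, let $\mu_e$ be the smallest size of one of its supports that is disjoint from $\mathcal S$. Reveal the values on its two supports, with a heaviest leaf of that support last. At most $4M\le n/2$ values are involved, counting $\mathcal S$. By (2), $e$ is near with probability at most $8\mu_e/n$.

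At an endpoint merger, $\mu_e$ is at most the number of agents whose weights become zero, and this happens to each agent at most once. At an outer midpoint merger, both supports avoid $\mathcal S$, so $\mu_e$ is the smaller support size. Consequently,

$$\sum_{e\text{ late, outer}}\mu_e\le N_{k_1}(1+\log_2n).$$

Together with (9) and $\bar H\le C\ln n$, this shows that $W=\sum_{e\text{ near}}(1+h_e)$ has conditional mean at most a constant $C_1$. Thus $W\le2C_1$ with conditional probability at least $1/2$.

*Step 5: returning to the true law.* A near merger has distance $0$ or at least $2^{-h_e}$, so its factor $\chi_k$ is at least $e^{-C(1+h_e)}$. Also $\bar p_k\le\hat p+b_k$. By (4), $W\le2C_1$ implies $L\ge ce^{-\Lambda/\hat p}$.

Let $E$ be the event that the history is favourable, $G'$ holds, and $W\le2C_1$. On $E$, Assumption 3 gives $1/p(|D|)\ge c(2^H/T)^\alpha$. Hence

$$\mathbb E\frac1{p(|D|)}\ge c\,n^{-\varepsilon/\hat p}\,T^{-\alpha}\,\mathbb E_Q\big[2^{\alpha H};\,E,\ \Lambda\le\varepsilon\ln n\big].$$

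By Lemma 4, $Q(\Lambda>\varepsilon\ln n)$ is negligible, so dropping the condition on $\Lambda$ changes the right side negligibly. Now (8), (10), (11) and Step 4 give

$$\mathbb E\frac1{p(|D|)}\ge n^{a/4-1-\varepsilon/2-\varepsilon/\hat p-o(1)}\;z^{2yt}\,e^{(2y-1-2y\ln y)t}.$$

For our choice of $y$, the last two factors multiply to $e^{\varphi(z)t}=n^{a(1-2\varepsilon)\varphi(z)}$. Let $\varepsilon\to0$. ■

### C. Coalescence of multiple agents: general cases

**Theorem 1.** Let Assumptions 1–3 hold, and let $\theta$ be given by (1). If $\theta>0$, then

$$\mathbb E(K^*)=\frac{n-1}{\hat p}+n^{\theta+o(1)}.$$

If $\theta\le0$, then $|\mathbb E(K^*)-(n-1)/\hat p|\le n^{o(1)}$.

*Proof.* The arrival at level $\kappa$ is a stopping time. Put

$$L'=\prod_{k>\kappa}\ell_k,\qquad\Lambda'=\sum_{k>\kappa}b_k,\qquad V=\sum_{k=2}^\kappa1/\bar p_k.$$

If $F$ is determined by the process up to level $\kappa$, then $\mathbb EF=\mathbb E_Q(L'F)$.

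Fix $\lambda\ge1$. When $b_k\le1/2$, (4) bounds the conditional $Q$-mean of $\ell_k^{2\lambda}$ by $(1-b_k)^{-2\lambda}(1+Cb_k)\le e^{C_2b_k}$. Hence $\mathbb E_Q[(L')^{2\lambda}e^{-C_2\Lambda'}]\le1$. Cauchy–Schwarz and Lemma 4 give

$$\mathbb E_Q(L')^\lambda\le n^{o(1)}\quad\text{for every fixed }\lambda\ge1.\tag{12}$$

For $k>\kappa$ we have $|1/\bar p_k-1/\hat p|\le Cb_k$. By (3), (12) and Lemma 4,

$$\Big|\mathbb E(K^*)-\frac{n-1}{\hat p}-\mathbb EV\Big|\le C\,\mathbb E(\Lambda'+\kappa)\le n^{o(1)}.\tag{13}$$

Since $V\ge1/p(|D|)$, Lemma 6 gives $\mathbb EV\ge n^{\theta-o(1)}$. It remains to prove $\mathbb EV\le n^{\max\{\theta,0\}+o(1)}$.

Let $h\le\bar H$ be the largest depth at level $\kappa$. Later depths are at most $h+\kappa$, so $V\le C\kappa2^{\alpha(h+\kappa)}$. Therefore

$$\mathbb E[V;\kappa>J]\le C\,\mathbb E_Q\big[L'\kappa2^{\alpha(\bar H+\kappa)};\kappa>J\big].$$

This is negligible by Hölder's inequality, (12), and Lemmas 3 and 4.

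At a level $k\le J$, every choice of pair and type has $Q$-probability at least $1/(CJ^2)$. Put $B=(CJ^2)^J=n^{o(1)}$. On $\{\kappa\le J\}$ we then have $L\le BL'$.

At such a level, choose a pair that minimizes $p(\xi)$. With conditional $Q$-probability at least $1/B$, one member of this pair absorbs all groups outside the pair without moving. In that event $p(|D|)\le\bar p_k$. For $\lambda>1$, Lemma 5 thus gives

$$\mathbb E_Q\bar p_k^{-\lambda}\le B\,\mathbb E_Q\,p(|D|)^{-\lambda}\le n^{\max\{\theta(\lambda\alpha),0\}+o(1)}.$$

By Hölder's inequality and (12),

$$\mathbb E[V;\kappa\le J]\le B\sum_{2\le k\le J}\mathbb E_Q(L'/\bar p_k)\le n^{\max\{\theta(\lambda\alpha),0\}/\lambda+o(1)}.$$

Let $\lambda\downarrow1$ and use the continuity of $\theta$. ■

**Corollary 1.** Under Assumptions 1–3, $K^*/n\to1/\hat p$ in probability.

*Proof.* By (2) and Lemma 3, the $Q$-probability of a near pair at some level $k\le J$ is at most $CJ^3M/n\le n^{-c}$. Using (12), Lemma 4 and the bound $L\le BL'$ on $\{\kappa\le J\}$, we conclude that $\kappa=2$ and $b_2=0$ with $\mathbb P$-probability tending to one.

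Given such a sequence of configurations, $K^*$ has mean $(n-1)/\hat p+O(\Lambda')$ and variance $O(n)$. Since $\mathbb E\Lambda'\le n^{o(1)}$ by (13), Chebyshev's inequality proves the claim. ■

**Remark 1.** If only adjacent groups are paired, all distances stay at least $1$, and $\mathbb E(K^*)=(n-1)/\hat p$ exactly. The second term in Theorem 1 is thus the extra cost of pairing at random.

### D. Coalescence of multiple agents: special cases

For $\lambda>0$, $0<\gamma<1$ and $\alpha\ge1$, consider

$$f(\xi)=\gamma\xi^\lambda,\qquad g(\xi)=\xi^\lambda\big(\gamma+(1-\gamma)\min\{1,\xi^\alpha\}\big).\tag{14}$$

These payoffs satisfy the hypotheses of [5]. They differ from its proportional power payoffs only below the initial separation.

**Corollary 2.** Let Assumptions 1 and 2 hold with the payoffs (14). Put

$$a=\frac{2^\lambda(1-\gamma)}{2^\lambda(1-\gamma)+2\gamma},\qquad
\alpha_c=\begin{cases}\log_2\big(\frac2a+\frac34\big),&a\le a_*,\\[4pt]1+\dfrac{2/a-1/4}{2z_*\ln2},&a\ge a_*,\end{cases}$$

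where $a_*=2/(2z_*-3/4)=0.561\ldots$. If $\alpha<\alpha_c$, then $\mathbb E(K^*)\sim n/\hat p$. If $\alpha>\alpha_c$, then $\mathbb E(K^*)=n^{\theta+o(1)}$ with $\theta>1$. For fixed $\lambda$ and $\gamma$, every exponent in $(1,\infty)$ occurs for some $\alpha$.

*Proof.* Substitution shows that Assumption 3 holds with $\hat q=2^\lambda(1-\gamma)/(2^\lambda(1-\gamma)+\gamma)$, which gives the stated $a$. The function $\theta(\alpha)$ is continuous, strictly increasing and unbounded, and $\theta(\alpha_c)=1$. Apply Theorem 1. ■

## IV. Numerical examples

The simulations in [5] use $g(\xi)=0.8\xi$ with $f(\xi)=0.6\xi$ or $f(\xi)=0.5\xi$. Modify $g$ on $(0,1)$ as in (14), where the common factor $0.8$ has no effect on $q$. The table evaluates (1) and Corollary 2 for these two cases. Its entries are computed from the formulas, not simulated.

| $f(\xi)$ | $a$ | $\alpha_c$ | $\theta(2)$ | $\theta(3)$ | $\theta(4)$ | $\theta(5)$ |
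|---|---|---|---|---|---|---|
| $0.6\xi$ | $1/4$ | $3.129$ | $-0.190$ | $13/16$ | $45/16$ | $109/16$ |
| $0.5\xi$ | $3/8$ | $2.605$ | $0.214$ | $55/32$ | $151/32$ | $343/32$ |

In the first case with $\alpha=4$, a typical run takes about $25n/16$ games, as the formula of [5] suggests. The expected number of games is nevertheless $n^{45/16+o(1)}$.

## V. Conclusion

For equally spaced agents on the line under uniform pairing, we determined the growth exponent of the expected coalescence time for all payoffs satisfying Assumption 3. The linear formula of [5] extends asymptotically to the range $\theta<1$ and fails for $\theta>1$, because of rare runs in which the last two groups are very close. The factor $n^{o(1)}$, which decides the critical case $\theta=1$, remains undetermined. So does the exponent for grids in higher dimensions.
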